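# Online Learning to Rank under Corruption: Instance-Optimal Regret and the Price of a Corrupted Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading bandit shows $d$ of $K$ items to a user and observes the first click. Ghaffari et al. (2025) state a regret bound of $O(KC+K\log T/\Delta)$ when an unknown number $C$ of rounds is corrupted. They ask whether $KC$ can be reduced to $C$, and for matching lower bounds. We give one algorithm with regret $O(\rho C+K\log T/(d\Delta))$, where the hidden constant is absolute. If click probabilities are bounded away from one, its asymptotic coefficient of $\log T$ is within a constant factor of the best possible for the instance, even without corruption.

The price $\rho$ of a corrupted round depends on what the adversary sees. It is $1$ if rounds are chosen from the past alone. If the adversary also sees the current user's preferences, $\rho$ has order $\min\{d,\log(\mu_d/\Delta)/\log\log(\mu_d/\Delta)\}$, where $\mu_d$ is the $d$-th largest click probability, and we prove a matching lower bound. If it sees the current list instead, logarithmic regret requires knowing $C$, and the price is $K/d$ up to a factor $\log(2d)$.

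## 1 Introduction

Online learning to rank improves a short list of recommendations from the clicks it receives. In the cascade model, a user reads the list from the top and clicks the first attractive item. Click fraud makes some of this feedback false, and the platform usually does not know how much.

Ghaffari et al. (2025) propose M²UCB-V for this problem. Their main result (Theorem 2) is the bound $O(KC+K\log T/\Delta)$, where $\Delta$ is the gap between the $d$-th and $(d+1)$-th click probabilities. Neither term reflects that a list tests several items at once, or that a good list can absorb one poor item at little cost.

**Contributions.** We address the following question: *can a learner pay the optimal price for each corrupted round while keeping, up to a constant, the regret of the best non-robust learner on every instance?*

**Algorithm design.** Our algorithm, AnchorSweep, has three parts. A *sweep* obtains unbiased estimates for all items without knowing their examination probabilities. Follow-the-regularized-leader (FTRL) runs on these estimates. An *anchor* keeps the displayed lists within one swap of a candidate until there is strong evidence against that candidate.

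**Theoretical guarantees.** Theorem 2 replaces $KC$ by $\rho C$ and divides the logarithmic term by $d$. For large $T$, it reduces that term further to the instance-optimal order, which can be exponentially small in $d$. Theorem 3 gives lower bounds. In particular, the $O(C)$ benchmark is false in the standard corruption model of Lykouris et al. (2018). Theorem 4 treats adversaries that see the list. We report no experiments.

### 1.1 Related Work

**Table 1.** Regret bounds. Earlier bounds are given as stated by their authors. The adversaries, $\rho$ and $H^*$ are defined in Section 2.

| Algorithm | Knows $C$ | Regret, up to constants |
|---|---|---|
| CascadeRAC (Xie et al., 2025) | no | $\sum_{k>d} d(CK\log(KT)+\log T)\log(KT)/\Delta_k$ |
| CascadeCBARBAR (Ghaffari et al., 2025) | no | $dC+d^2K\log^2T/\Delta$ |
| M²UCB-V (Ghaffari et al., 2025) | no | $KC+K\log T/\Delta$ |
| AnchorSweep, blind or user-aware adversary | no | $\rho C+K\log T/(d\Delta)$, and also $\rho C+H^*\log T+o(\log T)$ |
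| SweepUCB, list-aware adversary | yes | $\frac{\log(2d)}{d}(KC+K\log T/\Delta)$ |

**Cascading Bandits.** Kveton et al. (2015) and Combes et al. (2015) introduced the problem. We use the item-swapping argument of the former and the top-of-list exploration of the latter. Vial et al. (2022) showed the importance of variance adaptivity. Kaluguri and Karamchandani (2026) study noisy, non-adversarial observations. Continuing a trial until a user does not click is reminiscent of the epochs of Agrawal et al. (2019) for assortment selection.

**Bandits with Adversarial Corruption.** Following Lykouris et al. (2018), Gupta et al. (2019) and Zimmert and Seldin (2021) obtained additive corruption terms for multi-armed bandits. Golrezaei et al. (2021) and Xie et al. (2025) study rankings. For semi-bandits with $d$ items per round, the bounds of Zimmert et al. (2019), Ito (2021) and Hu and Chen (2025) contain $dC$.

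Our regularizer and coordinate-wise learning rates adapt those of Ito (2021) and Tsuchiya et al. (2023). We use the self-bounding argument of Zimmert and Seldin (2021). Selecting a candidate and then monitoring it follows Wei et al. (2022) and Dann et al. (2023). Impossibility results for action-observing adversaries are known in linear and multi-armed bandits (He et al., 2022; Wang et al., 2024), and Theorem 3(d) adapts that argument.

## 2 Problem Setting

### 2.1 Cascading Bandits

There are $K>d$ items with unknown means, labelled for the analysis so that $\mu_1\ge\dots\ge\mu_K$. In round $t$, the user has independent bits $X_k(t)\sim\mathrm{Ber}(\mu_k)$. The learner displays a list $S(t)$ of $d$ distinct items. Honest feedback is the first listed item with $X_k(t)=1$, or no click.

The optimal set is $S^*=[d]$. Define
$$f(S)=\prod_{k\in S}(1-\mu_k),\qquad r(S)=f(S)-f(S^*),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t\le T}r(S(t)).$$
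We assume $\Delta=\mu_d-\mu_{d+1}>0$. We also assume $T\ge K$, since the earlier bound is vacuous otherwise. Put $\Delta_k=\mu_d-\mu_k$ for $k>d$ and $\Delta_j=\mu_j-\mu_{d+1}$ for $j\le d$. Write $\mu(S)=\sum_{k\in S}\mu_k$, and let
$$\Lambda=\mu(S^*),\quad \pi=\prod_{j=2}^d(1-\mu_j),\quad \Sigma=\sum_{k>d}\frac{\mu_d}{\Delta_k},\quad H=\frac{\Sigma}{1+\Lambda},\quad H^*=\pi\Sigma .$$
Since $\Lambda\ge d\mu_d$ and $\pi(1+\Lambda)\le e^{1-\Lambda}(1+\Lambda)\le e$, we have $H\le\frac1d\sum_{k>d}1/\Delta_k$ and $H^*\le eH$. The symbol $\lesssim$ hides absolute constants only.

Let $\mathcal X=\{x\in[0,1]^K:\sum_kx_k=d\}$ and $x^*=\mathbf 1_{S^*}$. The *linear regret* is $D(x)=\Lambda-\langle\mu,x\rangle$, and $D(S)=D(\mathbf 1_S)$. For every $\lambda\in[\mu_{d+1},\mu_d]$,
$$D(x)=\sum_k|\mu_k-\lambda|\,|x_k-x_k^*|. \tag{1}$$
In particular, $\sum_{k>d}\Delta_kx_k$ and $\sum_{j\le d}\Delta_j(1-x_j)$ are each at most $D(x)$.

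### 2.2 Adversarial Corruption Model

The adversary knows $\mu$ and all past rounds. It chooses marks $c_t\in\{0,1\}$ with $\sum_tc_t\le C$. When $c_t=1$, it sees everything and reports any click position, or no click. For binary feedback, this is the budget of Ghaffari et al. Three models differ in what is known when $c_t$ is chosen.

- A **blind** adversary sees only the past. This is the timing in Golrezaei et al. (2021) and Wei et al. (2022), and it covers the experiments of Ghaffari et al.
- A **user-aware** adversary also sees $X(t)$, as in Lykouris et al. (2018).
- A **list-aware** adversary sees the past and $S(t)$.

Algorithm 1 of Ghaffari et al. describes list-aware timing, whereas their Theorem 2 invokes the reduction of Wei et al. Theorem 3(d) below shows that no algorithm attains their bound against list-aware adversaries without knowing $C$. The improvement for unknown $C$ therefore concerns the first two models.

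For a blind adversary, set $\rho=1$. For a user-aware adversary, set
$$\rho=\max\{s\in[d]:\ s=1\ \text{ or }\ (2s)^s\le\mu_d/\Delta\}. \tag{2}$$

## 3 The AnchorSweep Algorithm

**Stages.** A stage is an ordered sequence of disjoint sets of items, called *cells*. It comes with probabilities $q_k$ that sum to at most one in each cell. All cells start open, and the following round is repeated until all are closed.

1. Independently from each open cell, draw at most one item, choosing $k$ with probability $q_k$. Let $Q$ be the drawn set.
2. Put $Q$ at the top of the list in cell order. Fill the other positions as specified below.
3. If the reported click is on some $k\in Q$, *credit* $k$ and close its cell and all earlier cells. Otherwise close all cells.

Open cells are redrawn in every round, so earlier lists do not reveal which of their items will be tested next.

**Sweeps.** Fix $x\in\mathcal X\cap(0,1)^K$. Call $k$ *light* if $x_k\le1/2$ and *heavy* otherwise. Let $m$ be the sum of $x_k$ over light items.

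To *sample from $x$*, lay half-open intervals of lengths $x_k$ end to end on $[0,d)$, light items first. Select those hit by $U,U+1,\dots,U+d-1$, where $U$ is uniform on $[0,1)$ (Madow, 1949). The resulting $d$-set has marginals $x$ and contains $\lfloor m\rfloor$ or $\lceil m\rceil$ light items.

**Algorithm 1: Sweep$(x)$.**

1. *Light stages*, with $q_k=x_k$.
   - If $0<m\le1$, all light items form one cell. Sample $A$ from $x$ and display it. Its light item, if any, is the draw and goes first.
   - If $m>1$, scan the light items and start a new cell whenever the current cell's mass would exceed one. Group the cells into at most four stages of at most $\lfloor m\rfloor$ cells each. In each round, sample a fresh $A$ from $x$, independently of $Q$. Display $Q$, then the heavy items of $A$, then further items of $A$ as needed.
2. *Heavy stage.* If exactly $d$ items are heavy, let $A$ be their set and let $q_k=x_k$. Otherwise sample $A$ from $x$ once and let $q_k=1$. The cells are the heavy items of $A$, taken singly. Every list in this stage is an ordering of $A$.
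3. Return $Y\in\{0,1\}^K$, the indicator vector of the credited items.

When $m>1$, every cell but the last has mass above $1/2$. Hence there are at most $2\lfloor m\rfloor+2\le4\lfloor m\rfloor$ cells. Also $A$ has at most $d-\lfloor m\rfloor$ heavy items, so the list fits. Every sweep takes at least one round.

**SweepFTRL.** A *run* has a length $\tau$, an anchor set $B$ of size $d$, and a weight $M\ge0$. It is *plain* if $M=0$, in which case $B$ plays no role. Let $\gamma=\log(8K\tau)$ and $m_B(x)=\sum_{k\notin B}x_k$, and define
$$\varphi(y;b)=-\Big(2+\frac b\gamma\Big)\log y+b\big(1+y\log y+(1-y)\log(1-y)\big).$$

**Algorithm 2: SweepFTRL$(\tau,B,M)$.** Start with $G_0=0$ and $b_{1,k}=1$ for all $k$. For $n=1,\dots,\tau$:

1. With $\psi_n(x)=\sum_k\varphi(x_k;b_{n,k})$, let $x_n$ maximize over $\mathcal X$ the function
$$J_n(x)=\langle G_{n-1},x\rangle-\psi_n(x)-M\big(m_B(x)-\tfrac14\big)_+ .$$
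2. If $M>0$ and $m_B(x_n)>1/4$, raise an *alarm* and stop.
3. Obtain $Y_n$ from Sweep$(x_n)$. Set $g_{n,k}=Y_{n,k}/x_{n,k}$ and $G_n=G_{n-1}+g_n$.
4. Set $b_{n+1,k}=b_{n,k}+\delta_{n,k}Y_{n,k}$, where
$$a_{n,k}=\min\Big\{\gamma,\frac{1-x_{n,k}}{x_{n,k}}\Big\},\qquad \delta_{n,k}=\min\Big\{1,\frac{a_{n,k}}{b_{n,k}}\Big\}.$$

The derivative of $\varphi$ diverges at both endpoints, so $x_n\in(0,1)^K$.

**Algorithm 3: AnchorSweep.** Set $M=K^2\log^4(8KT)$ and $T_1=\lceil(dM)^2\rceil$. Run the following phases, stopping whenever round $T$ has been played.

1. Make a plain run of length $T_1$. Sample $B$ from the average of its iterates.
2. Run SweepFTRL$(T,B,M)$.
3. If an alarm is raised, make a fresh plain run of length $T$.

The algorithm uses only $K$, $d$ and $T$. The same algorithm serves against blind and user-aware adversaries.

## 4 Theoretical Analysis

For the analysis, a sweep interrupted at time $T$ is completed with honest rounds. This can only increase regret. Let $N\le\tau$ be the number of sweeps in a run, and define
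$$\mathcal D=\mathbb E\sum_{n\le N}D(x_n),\qquad V_\gamma=\gamma\Sigma+\sum_{j\le d}\frac{\mu_j}{\Delta_j}.$$

**Theorem 1 (One run).** *Condition on the history before a run, and let $C$ be its expected number of corrupted rounds. Against a blind or user-aware adversary:*

*(a) If $B=S^*$ or $M=0$, then $\mathcal D+M\Pr(\text{alarm})\lesssim V_\gamma+(1+\Lambda)\rho C$. For any $B$, $\mathcal D\lesssim V_\gamma+(1+\Lambda)\rho C+Md$.*

*(b) The run has expected regret $\lesssim\mathcal D/(1+\Lambda)+C$.*

*(c) If $B=S^*$ and $M>0$, its expected regret is at most $\pi\mathcal D$.*

**Proof Sketch.** A corrupted round costs about $1+\Lambda$ in linear regret, but true regret is smaller than linear regret by the same factor. Three lemmas make this precise.

**Lemma 1.** *For every $d$-set $S$,*
$$(1-\Lambda)D(S)\le f([d-1])\,D(S)\le r(S)\le\frac{5}{1+\Lambda}D(S)e^{-\mu(S)/2}.$$
*If $|S\setminus S^*|\le1$, then also $r(S)\le\pi D(S)$.*

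**Lemma 2.** *Suppose weights $\omega_k\ge0$ are fixed at the start of each stage and satisfy $\max_k\omega_k+\sum_k\omega_kq_k\mu_k\le W$ over its items, for a constant $W$. Against any adversary,*
$$\mathbb E\sum_{\text{stages}}\sum_k\omega_k(Y_k-q_k\mu_k)\le WC. \tag{3}$$
*In particular, weights $\omega_{n,k}\in[0,1]$ fixed at the start of sweep $n$ satisfy*
$$\mathbb E\sum_{n,k}\omega_{n,k}(Y_{n,k}-x_{n,k}\mu_k)\le(1+\Lambda)C. \tag{4}$$
*In a light round, let $Z_t$ count the optimal items in open cells that have $X_j(t)=1$. Put $\Gamma=\mathbb E\sum_{t\text{ light}}c_tZ_t$. Against a blind or user-aware adversary,*
$$\mathbb E\sum_n\langle g_n,x^*\rangle\ge\Lambda\,\mathbb EN-2(1+\Lambda)C-\Gamma. \tag{5}$$

**Lemma 3.** *Against a blind or user-aware adversary, $\Gamma\le\mathcal D/4+O((1+\Lambda)\rho C)$.*

The FTRL inequality, combined with Lemmas 2 and 3, gives (a). Lemmas 1 and 2 give (b) and (c). Full proofs are in Appendices A and B.

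**Theorem 2 (Regret of AnchorSweep).** *Against a blind or user-aware adversary with unknown budget $C$,*
$$\mathrm{Reg}(T)\lesssim\rho C+\frac1\Delta+\min\Big\{H\log T,\ \ H^*\log T+H\log(K\log T)+\frac H\Delta\Big\}.$$
*In particular, $\mathrm{Reg}(T)\lesssim\rho C+\dfrac{K\log T}{d\Delta}$.*

*Proof.* Let $\gamma=\log(8KT)\le5\log T$ and $V=V_\gamma$. Put
$$W=\frac V{1+\Lambda}\le H\gamma+\frac1\Delta,\qquad R=\rho C+H\log(K\log T)+\frac1\Delta .$$
We apply Theorem 1 conditionally at the start of each phase and then average.

*Phase 1.* Since $\log(8KT_1)\lesssim\log(K\log T)$, this phase has $\mathcal D_1\lesssim(1+\Lambda)R$ and regret $\lesssim R$. Let $p$ be the probability that Phase 2 starts with $B\ne S^*$. Such a set has $D(B)\ge\Delta$, so
$$p\le\frac{\mathcal D_1}{\Delta T_1}\lesssim\frac{(1+\Lambda)R}{\Delta T_1}.$$

*Phase 2.* A correct anchor contributes $\lesssim\pi V+\rho C$, by (a), (c) and $\pi(1+\Lambda)\le e$. A wrong anchor contributes $\lesssim pW+pMd/(1+\Lambda)+\rho C$. Since $p\le1$ and $Md\le\sqrt{T_1}$,
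$$\frac{pMd}{1+\Lambda}\le\sqrt{\frac{pT_1}{1+\Lambda}}\lesssim\sqrt{R/\Delta}\le R .$$

*Phase 3.* By (a), this phase occurs with probability $p'\lesssim p+(V+(1+\Lambda)\rho C)/M$. It contributes $\lesssim p'W+\rho C$.

We have $\pi V\le H^*\gamma+e/\Delta$. Adding the three phases gives
$$\mathrm{Reg}(T)\lesssim R+H^*\gamma+(p+p')W .$$
Using $p+p'\le2$ and $H^*\le eH$ proves the first branch of the minimum.

For the second branch, if $\gamma<1/\Delta$ then $W\le(H+1)/\Delta$, which suffices. Otherwise $V\le\gamma K/\Delta\le\sqrt M$ and $V/\Delta\le M\le T_1$. Hence
$$(p+p')W\lesssim\frac{VR}{\Delta T_1}+\frac{V^2}M+\frac{V\rho C}M\lesssim R. \qquad\blacksquare$$

**Theorem 3 (Lower bounds).**

*(a) Suppose a learner has regret $T^{o(1)}$ on every uncorrupted instance. On any uncorrupted instance with distinct means and $\mu_1<1$, it has $\liminf_T\mathrm{Reg}(T)/\log T\ge(1-\mu_1)H^*$.*

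*(b) If $K\ge2d$ and $C\le T$, a blind adversary forces $\mathrm{Reg}(T)\ge C/8$ on some instance.*

*(c) Let $d\ge2$, $\varepsilon\in(0,1]$ and $T\le K^2/d^4$. Define $\rho$ by (2) with $\mu_d/\Delta=1/\varepsilon$, and let $C=2\varepsilon T/\rho$. For every learner, even one that knows $C$, a user-aware adversary forces $\mathrm{Reg}(T)\ge\rho C/64$ on some instance with $\mu_d=1/(2d)$ and $\Delta=\varepsilon/(2d)$.*

*(d) Let $C\ge1$ be an integer. Every learner either has regret above $(K-d)C/(16d)$ on an uncorrupted instance, or has regret at least $(T-C)/(16d)$ against a list-aware adversary with budget $C$. Both instances have $\Delta=1/(4d)$.*

Parts (a) and (b) are standard in substance (Combes et al., 2015; Lykouris et al., 2018). Appendix C proves all four parts.

**Theorem 4 (Known budget).** *Against a list-aware adversary with known budget $C$, the algorithm SweepUCB of Appendix D satisfies*
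$$\mathrm{Reg}(T)\lesssim\frac{\log(2d)}d\Big(KC+\frac{K\log T}\Delta\Big).$$

**Discussion.**

(i) **Uncorrupted setting.** By Theorem 3(a), the coefficient $H^*$ is optimal up to a factor $O(1/(1-\mu_1))$. It has order $K/(d\Delta)$ when $K\ge2d$, the optimal means are near $1/(2d)$, and the other gaps are near $\Delta$. It is exponentially small in $d$ when the optimal means are near $1/2$.

(ii) **Corrupted setting.** In Theorem 3(c), fix $d$ and $\varepsilon$, take $T=\lfloor K^2/d^4\rfloor$, and let $K$ grow. Then $C$ has order $K^2$, while the remaining terms of Theorem 2 are $O(K\log K)$. The factor $\rho$ in Theorem 2 is therefore necessary. For $d=1$ it equals one, so this effect is absent from multi-armed bandits.

Theorem 3(d) has two consequences. First, a learner that does not know $C$ and has logarithmic uncorrupted regret suffers linear regret under $O(\log T)$ list-aware corruptions. Second, for $K\ge2d$ and $T\ge KC$, even a learner that knows $C$ pays $\Omega(KC/d)$. Thus the corruption term of Theorem 4 is tight up to $\log(2d)$.

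## 5 Conclusion

Cascading bandits admit instance-optimal logarithmic regret, up to constants, together with an optimal additive cost for unknown corruption. That cost is $C$ for blind adversaries and $\rho C$ for user-aware ones.

We do not obtain the exact leading constant, and our instance-wise guarantee loses a factor $1/(1-\mu_1)$. A gap of $\log(2d)$ remains for list-aware adversaries. Our upper bounds do not cover an adversary that sees both the list and the user before marking a round.

## Appendix A. Proof of Lemmas 1–3

Let $\mathcal F_t$ denote the history before round $t$. In a heavy stage it includes the set $A$.

### Proof of Lemma 1

Turn $S$ into $S^*$ by swapping one suboptimal item $k$ for one missing optimal item $j$ at a time. A swap lowers $f$ by $(\mu_j-\mu_k)f(S')$, where $S'$ consists of the other $d-1$ items. The differences $\mu_j-\mu_k$ sum to $D(S)$.

Swaps never decrease the total mean, so
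$$1-\Lambda\le f([d-1])\le f(S')\le e^{1-\mu(S)}.$$
This proves the lower bounds, and it gives $r(S)\le e^{1-\mu(S)}D(S)$. If there is only one swap, then $S'\subset S^*$ and $f(S')\le\pi$.

Finally, use $r(S)\le e^{-\mu(S)}$ and $\Lambda=\mu(S)+D(S)$ to obtain
$$(1+\Lambda)r(S)\le\big(e(1+\mu(S))+1\big)e^{-\mu(S)}D(S)\le5e^{-\mu(S)/2}D(S). \qquad\blacksquare$$

### Proof of Lemma 2

For $k$ in an open cell, let $O_{t,k}$ indicate that this cell closes in round $t$, and let $Y_{t,k}$ indicate that $k$ is credited. Let $O^\circ_{t,k}$ and $Y^\circ_{t,k}$ be their values under honest feedback. Then
$$Y^\circ_{t,k}=O^\circ_{t,k}\,\mathbf 1\{k\in Q\}\,X_k(t).$$
The variable $O^\circ_{t,k}$ depends only on draws and bits in earlier cells. Hence $\mathbb E[Y^\circ_{t,k}-q_k\mu_kO^\circ_{t,k}\mid\mathcal F_t]=0$.

Each cell closes exactly once. So, for any weights fixed at the start of each stage,
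$$\mathbb E\sum_{\text{stages}}\sum_k\omega_k(Y_k-q_k\mu_k)=\mathbb E\sum_tc_t\sum_{k\text{ open}}\omega_k\big[Y_{t,k}-Y^\circ_{t,k}-q_k\mu_k(O_{t,k}-O^\circ_{t,k})\big]. \tag{6}$$
A round credits at most one item, so the inner sum is at most $W$. This proves (3).

Every stage has $\sum_kq_k\mu_k\le\Lambda$. For a heavy item, $\mathbb E[\mathbf 1\{k\in A\}q_k]=x_k$. These facts give (4).

For (5), take $\omega_j=\mathbf 1\{j\le d\}/x_j$. The terms $\omega_jq_j\mu_j$ have total expectation $\Lambda$ per sweep. Since $q_j/x_j\le2$, the inner sum in (6) is at least
$$-2\Lambda-\sum_{j\le d\text{ open}}Y^\circ_{t,j}/x_j .$$
In a heavy round, the last sum is at most $2$. In a light round, it is at most $\sum_{j\le d\text{ open}}\mathbf 1\{j\in Q\}X_j(t)/x_j$. The mark $c_t$ is chosen without seeing $Q$, so this expression has conditional mean $Z_t$ given $\mathcal F_t$, $X(t)$ and $c_t$. This proves (5). $\blacksquare$

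### Proof of Lemma 3

For a blind adversary, $c_t$ and $X(t)$ are conditionally independent, so $\Gamma\le\Lambda C$. For a user-aware adversary with $\rho=d$, use $Z_t\le d$.

Otherwise put $s=\rho+1\ge2$, so that $(2s)^s>\mu_d/\Delta$. Let $z=\lceil6s(1+\Lambda)\rceil$. Then
$$c_tZ_t\le zc_t+Z_t\mathbf 1\{Z_t>z\}.$$
Given $X_j(t)=1$, the probability that at least $z$ other optimal items are attractive is at most
$$\frac{\Lambda^z}{z!}\le\Big(\frac{e\Lambda}{z}\Big)^z\le(2s)^{-z}\le\frac\Delta{\mu_d}\,4^{-10(1+\Lambda)} .$$

For $j\le d$ we have $\mu_j/\Delta_j\le\mu_d/\Delta$. By (1), the light optimal items therefore have total mean at most $2(\mu_d/\Delta)D(x)$. Hence
$$\mathbb E[Z_t\mathbf 1\{Z_t>z\}\mid\mathcal F_t]\le2\cdot4^{-10(1+\Lambda)}D(x).$$

Every round of a stage except the last produces a credit. So sweep $n$ has at most $4+\sum_kY_{n,k}$ light rounds. Apply (4) with weights $D(x_n)/\Lambda$ to get
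$$\Gamma\le zC+2\cdot4^{-10(1+\Lambda)}\big[(4+\Lambda)\mathcal D+\Lambda(1+\Lambda)C\big]\le(z+1)C+\mathcal D/4. \qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

### Part (a)

**Stability.** Fix one coordinate, with current values $x$, $b$ and $\delta$. Let $\mathcal B$ be the Bregman divergence of $\varphi(\cdot\,;b)$. We claim that
$$\sup_y\{(y-x)/x-\mathcal B(y,x)\}\le2\delta. \tag{7}$$
The function being maximized is concave and is increasing at $y=x$. For $y\ge2x$, we have $\varphi'(y)-\varphi'(x)\ge2/x-2/y\ge1/x$. So the maximum lies in $[x,2x]$.

On that interval, for $y<1$,
$$\varphi''(y)=\frac{2+b/\gamma}{y^2}+\frac b{y(1-y)}\ge\frac1{4x^2}\Big(2+\frac b\gamma+\frac{2bx}{1-x}\Big)\ge\frac1{4x^2\delta}.$$
The supremum is thus at most $\sup_v\{v-v^2/(8\delta)\}=2\delta$, proving (7).

**The FTRL inequality.** Let $\Phi_n=\max_{\mathcal X}J_n$. Since $J_n+\psi_n$ is concave, optimality of $x_n$ gives $J_n(y)\le\Phi_n-\mathcal B_{\psi_n}(y,x_n)$ for $y\in\mathcal X$. Also $0\le\psi_n\le\psi_{n+1}$. By (7),
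$$\Phi_1\le0,\qquad\Phi_{n+1}\le\Phi_n+\langle g_n,x_n\rangle+2\sum_k(b_{n+1,k}-b_{n,k}). \tag{8}$$

Take the comparator $u=(1-\xi)x^*+\xi\frac dK\mathbf 1$, with $\xi=1/(8d\tau)$. Then $-\log u_k=\gamma$ for $k>d$, and $-\log u_j\le1$ for $j\le d$. Since $V_\gamma\ge\gamma(K-d)+d$,
$$\psi_{N+1}(u)\le2V_\gamma+2\sum_kb_{N+1,k}.$$

Next we show that
$$\Phi_{N+1}\ge\langle G_N,u\rangle-\psi_{N+1}(u)+I, \tag{9}$$
where $I=\frac M8\mathbf 1\{\text{alarm}\}$ if $B=S^*$, and $I=-Md$ otherwise. If $B\ne S^*$, evaluate $J_{N+1}$ at $u$. If $B=S^*$, then $m_B(u)\le1/8$, and the same evaluation covers the case of no alarm.

At an alarm, $m_B(x_{N+1})>1/4$. Near $x_{N+1}$, the objective then agrees with the concave function obtained by replacing $(m_B-\frac14)_+$ with $m_B-\frac14$. Hence $x_{N+1}$ also maximizes that function, and evaluating it at $u$ gives (9).

Combining (8) and (9),
$$\sum_n\langle g_n,u-x_n\rangle+I\le2V_\gamma+4\sum_kb_{N+1,k}.$$
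Now $\langle g_n,u\rangle\ge(1-\xi)\langle g_n,x^*\rangle$ and $\xi\Lambda N\le1$. Also $\langle g_n,x_n\rangle=\sum_kY_{n,k}$. By (4) and (5),
$$\mathcal D+\mathbb EI\le3V_\gamma+4\,\mathbb E\sum_kb_{N+1,k}+3(1+\Lambda)C+\Gamma. \tag{10}$$

**Bounding the learning rates.** Set $\theta_k=16\gamma\mu_d/\Delta_k$ for $k>d$, and $\theta_j=16\mu_j/\Delta_j$ for $j\le d$. Increments of $b_{n,k}$ are at most one. Splitting at the first time $b_{n,k}$ exceeds $\theta_k$ gives
$$b_{N+1,k}\le\theta_k+1+\sum_n\omega_{n,k}Y_{n,k},\qquad\omega_{n,k}=\min\{1,a_{n,k}/\theta_k\}.$$
By (1),
$$\sum_k\omega_{n,k}x_{n,k}\mu_k\le\frac1{16}\Big(\sum_{k>d}\Delta_kx_{n,k}+\sum_{j\le d}\Delta_j(1-x_{n,j})\Big)\le\frac{D(x_n)}8 .$$
So (4) yields $\mathbb E\sum_kb_{N+1,k}\le17V_\gamma+\mathcal D/8+(1+\Lambda)C$. Substituting into (10),
$$\mathcal D/2+\mathbb EI\le71V_\gamma+7(1+\Lambda)C+\Gamma .$$
Lemma 3 now gives (a).

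### Part (b)

Let $w_t=\sum_{k\text{ open}}q_k\mu_k$. We first show that
$$\mathbb E[r(S(t))\mid\mathcal F_t]\le\eta e^{-w_t/3}, \tag{11}$$
where $\eta=15D(x)/(1+\Lambda)$ in a light stage and $\eta=5D(A)/(1+\Lambda)$ in the heavy stage.

In the heavy stage, this follows from Lemma 1 and $\mu(A)\ge w_t$. In a light stage with $m\le1$, it follows from Lemma 1, $\mathbb ED(A)=D(x)$ and $w_t\le1$.

Suppose $m>1$, and put $\lambda_k=|\mu_k-\mu_d|$. The list contains the heavy items of $A$ and lies within $A\cup Q$. By (1),
$$D(S(t))\le D(A)+2\sum_{j\le d}\lambda_j(1-x_j)+\sum_{k\in Q,\ k>d}\lambda_k .$$
The cells are drawn independently, and $e^{-y/2}\le1-y/3$ on $[0,1]$. Conditionally on $\mathcal F_t$, therefore,
$$\mathbb Ee^{-\mu(Q)/2}\le e^{-w_t/3},\qquad\mathbb E\big[\mathbf 1\{k\in Q\}e^{-\mu(Q)/2}\big]\le x_ke^{-(w_t-1)/3}\le2x_ke^{-w_t/3}.$$
Since $A$ is independent of $Q$ and $\mu(S(t))\ge\mu(Q)$, we obtain
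$$\mathbb E[D(S(t))e^{-\mu(S(t))/2}\mid\mathcal F_t]\le3D(x)e^{-w_t/3}.$$
Lemma 1 then gives (11).

Let $w(k)$ be the sum of $q_i\mu_i$ over the cells after the cell of $k$. Every round of a stage other than the first follows a credit to some $k$, and then $w_t=w(k)$. Thus, within one stage,
$$\sum_t\eta e^{-w_t/3}\le\eta+\sum_k\eta e^{-w(k)/3}Y_k .$$
Each cell contributes at most one to the sum of $q_k\mu_k$, so
$$\sum_kq_k\mu_ke^{-w(k)/3}\le e^{1/3}\int_0^\infty e^{-w/3}\,dw<5 .$$
Since $\eta\le15$, (3) applies to the weights $\eta e^{-w(k)/3}$ with $W=90$. The expected regret is therefore at most
$$6\,\mathbb E\sum_{\text{stages}}\eta+90C. \tag{12}$$

In the heavy stage, $\mathbb ED(A)=D(x)$ if $A$ is sampled. If $A$ is the set of heavy items, then $D(A)\le2D(x)$ by (1). There are at most four light stages, so (12) is at most $420\,\mathcal D/(1+\Lambda)+90C$.

### Part (c)

Every sweep that is played has $\sum_{k>d}x_k\le1/4$. Its heavy set is therefore $S^*$, and its heavy stage has no regret. Its light stage is a single round showing a sample $A$ with $|A\setminus S^*|\le1$. By Lemma 1, that round has expected regret at most $\pi D(x)$. $\blacksquare$

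## Appendix C. Proof of Theorem 3

Let $N_k$ count the lists that contain item $k$. We repeatedly use the bound $r(S)\ge D(S)/2$ for $\Lambda\le1/2$, from Lemma 1.

**(a)** Fix $k>d$, and raise $\mu_k$ to a value $\mu'$ slightly above $\mu_d$. The divergence between the two laws of the history is at most $\mathbb EN_k\,\mathrm{kl}(\mu_k,\mu')$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
$$\Pr(N_k>T/2)+{\Pr}'(N_k\le T/2)\ge\tfrac12\exp\big(-\mathbb EN_k\,\mathrm{kl}(\mu_k,\mu')\big).$$
Each event forces regret $\Omega(T)$ on its instance, so the left side is at most $T^{-1+o(1)}$. Letting $\mu'\downarrow\mu_d$,
$$\liminf_T\frac{\mathbb EN_k}{\log T}\ge\frac1{\mathrm{kl}(\mu_k,\mu_d)}\ge\frac{\mu_d(1-\mu_d)}{\Delta_k^2}.$$
Lemma 1 and (1) give $\mathrm{Reg}(T)\ge f([d-1])\sum_{k>d}\Delta_k\mathbb EN_k$. The limit inferior is thus at least $f(S^*)\Sigma=(1-\mu_1)H^*$.

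**(b)** Choose a uniformly random $d$-set of items with mean $1/(2d)$, and give the other items mean zero. Report no click for $C$ rounds. Each of these lists is independent of the optimal set, so it has $\mathbb ED\ge1/4$ and expected regret at least $1/8$.

**(c)** Let $p=1/(2d)$. Choose $S^*$ uniformly at random. Give its items mean $p$ and all other items mean $p(1-\varepsilon)$.

Put $\beta=\Pr(\mathrm{Bin}(d-1,p)\ge\rho-1)$. Then $\beta\ge\varepsilon$. This is immediate for $\rho=1$. For $\rho\ge2$,
$$\beta\ge\binom{d-1}{\rho-1}p^{\rho-1}(1-p)^{d-\rho}\ge\tfrac12(2\rho)^{-(\rho-1)}\ge(2\rho)^{-\rho}\ge\varepsilon .$$

Let $Z$ be the number of optimal items that attract the current user. When $Z\ge\rho$, the adversary corrupts the round with probability $\varepsilon/\beta$, and sets the bits of all optimal items to zero. Given that a particular optimal item is attractive, it is erased with probability exactly $\varepsilon$. Hence
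$$\rho\Pr(c_t=1)\le\mathbb E[c_tZ]=dp\varepsilon=\varepsilon/2 .$$
By Markov's inequality, the number of corruptions exceeds $C$ with probability at most $1/4$.

A list with at most one optimal item now has the same feedback law as in the null instance, where all means equal $p(1-\varepsilon)$. Under the null, the lists are independent of $S^*$. The probability that some list contains two optimal items is therefore at most
$$T\binom d2\frac{d(d-1)}{K(K-1)}\le\frac{Td^4}{2K^2}\le\frac12 .$$
The two processes can be coupled until such a list appears, so the same bound holds under attack.

Now stop the adversary before it exceeds its budget. With probability at least $1/4$, it is never stopped and no list contains two optimal items. On this event, each round has regret at least $(d-1)p\varepsilon/2\ge\varepsilon/8$. The average regret over $S^*$ is thus at least $\varepsilon T/32=\rho C/64$.

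**(d)** Let $p=1/(4d)$. Instance $\nu$ has $d-1$ means equal to $2p$, one mean equal to $p$, and all other means zero. Suppose its uncorrupted regret is at most $(K-d)C/(16d)$. Then some item $k$ of mean zero has $\mathbb E_\nu N_k\le C/2$, so $\Pr_\nu(N_k\le C)\ge1/2$.

Obtain $\nu'$ by raising $\mu_k$ to $2p$. The adversary marks the first $C$ rounds that display $k$, and reports the feedback obtained with $X_k(t)=0$. Until the next display of $k$, the history has the same law as under $\nu$. So with probability at least $1/2$, at least $T-C$ lists omit $k$. Each such list has regret at least $p/2$ under $\nu'$. $\blacksquare$

## Appendix D. SweepUCB and the Proof of Theorem 4

Each sweep of SweepUCB chooses a $d$-set $A_n$ and runs one stage on its items, with singleton cells and $q_k=1$. The first $\lceil K/d\rceil(2C+1)$ sweeps include every item at least $2C+1$ times. Afterwards, $A_n$ consists of the $d$ largest indices
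$$U_k=\frac{(\sqrt{y_k}+\sqrt\ell)^2}{s_k-C},\qquad\ell=\log(2KT^2).$$
Here $s_k$ counts earlier sweeps containing $k$, and $y_k$ counts its credits.

The proof of (12) applies to these stages against any adversary. It gives
$$\mathrm{Reg}(T)\lesssim\frac{\mathbb E\sum_nD(A_n)}{1+\Lambda}+C .$$
The initial sweeps contribute $O(K(C+1)/d)$ to this bound.

**Confidence bounds.** Call an observation of $k$ *genuine* if its cell closes in an uncorrupted round. Whether this happens is independent of $X_k(t)$, so successive genuine observations are i.i.d. $\mathrm{Ber}(\mu_k)$.

Use the Chernoff bound, the inequality $\mathrm{kl}(v,\mu)\ge(\sqrt v-\sqrt\mu)^2$, and a union bound. With probability at least $1-1/T$, for all $k$ and $s\le T$, the sum $y$ of the first $s$ genuine observations satisfies
$$|\sqrt y-\sqrt{s\mu_k}|\le\sqrt\ell .$$
The failure event adds $O(1)$ to the regret bound, so assume this inequality holds.

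Let $F_k$ count the credits given to $k$ in corrupted rounds, so that $\sum_kF_k\le C$. At least $s_k-C$ observations of $k$ are genuine, and $s_k>2C$. Therefore
$$0\le U_k-\mu_k\le\frac2{s_k}\big(C\mu_k+4\sqrt{s_k\mu_k\ell}+5\ell+2F_k\big).$$
If $U_k\ge\mu_k+\epsilon$ with $\epsilon\ge\Delta/2$, it follows that
$$\epsilon s_k\le\alpha_k:=4C\mu_k+8F_k+20\ell+128\mu_k\ell/\Delta .$$
So $k$ is chosen at most $\alpha_k/\epsilon$ times while $U_k\ge\mu_k+\epsilon$. Since $\sum_k\mu_k\le K\Lambda/d$ and $\Lambda\ge d\Delta$,
$$\alpha:=\sum_k\alpha_k\lesssim(1+\Lambda)\frac Kd\Big(C+\frac\ell\Delta\Big).$$

**Summing the gaps.** By (1),
$$D(A_n)=\sum_{k\in A_n\setminus S^*}\Delta_k+\sum_{j\in S^*\setminus A_n}(\mu_j-\mu_d).$$
A chosen suboptimal item has $U_k\ge\mu_d$, so the first sum totals at most $\alpha$ over the later sweeps. The two sums have equally many terms. Hence missing items with $\mu_j-\mu_d\le\Delta$ also contribute at most $\alpha$.

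For $i\ge0$, put $\epsilon_i=2^{i-1}\Delta$ and $L_i=\{j\le d:2\epsilon_i<\mu_j-\mu_d\le4\epsilon_i\}$. Call an item *$i$-low* if its mean is at most $\mu_d+\epsilon_i$. Let $u_i\ge1$ be the number of optimal $i$-low items.

Suppose $h\ge1$ items of $L_i$ are missing from $A_n$. Then $A_n$ contains at least $u_i+h$ items that are $i$-low, and each has $U_k\ge\mu_k+\epsilon_i$. There are at most $\alpha/\epsilon_i$ such selections in total. Moreover,
$$h\le\frac{|L_i|}{u_i+|L_i|}(u_i+h).$$
Since $u_{i+2}\ge u_i+|L_i|$, the items of $L_i$ contribute at most
$$4\alpha\frac{|L_i|}{u_i+|L_i|}\le4\alpha\log\frac{u_{i+2}}{u_i}.$$
Summing over $i$ gives at most $8\alpha\log d$. The later sweeps therefore have total linear regret at most $(2+8\log d)\alpha$. Since $\ell\lesssim\log T$, the theorem follows. $\blacksquare$

## References

- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*.
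- R. Combes, S. Magureanu, A. Proutiere, C. Laroche (2015). Learning to rank: Regret lower bounds and efficient algorithms. SIGMETRICS.
- C. Dann, C.-Y. Wei, J. Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739.
- F. Ghaffari, S. Sitaraman, X. Liu, X. Wang, M. Hajiesmaili (2025). Online learning to rank under corruption: A robust cascading bandits approach. arXiv:2511.03074.
- N. Golrezaei, V. Manshadi, J. Schneider, S. Sekar (2021). Learning product rankings robust to fake users. arXiv:2009.05138.
- A. Gupta, T. Koren, K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. COLT.
- J. He, D. Zhou, T. Zhang, Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Z. Hu, C. Chen (2025). A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. arXiv:2502.07514.
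- S. Ito (2021). Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. NeurIPS.
- Y. Kaluguri, N. Karamchandani (2026). Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381.
- B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan (2015). Cascading bandits: Learning to rank in the cascade model. ICML.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- T. Lykouris, V. Mirrokni, R. Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. STOC.
- W. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*.
- T. Tsuchiya, S. Ito, J. Honda (2023). Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. AISTATS.
- D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant (2022). Minimax regret for cascading bandits. NeurIPS.
- X. Wang et al. (2024). Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.
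- C.-Y. Wei, C. Dann, J. Zimmert (2022). A model selection approach for corruption robust reinforcement learning. arXiv:2110.03580.
- J. Xie, C. Chen, Z. Wang, S. Li (2025). Cascading bandits robust to adversarial corruptions. arXiv:2502.08077.
- J. Zimmert, H. Luo, C.-Y. Wei (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML.
- J. Zimmert, Y. Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.
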